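# A Short Proof of the Twice Differentiability Theorem for Spectral Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A symmetric function $f$ of $n$ real variables defines a function of a real symmetric matrix, obtained by evaluating $f$ at the eigenvalues. Lewis and Sendov proved that twice differentiability at a point, and twice continuous differentiability at a point, pass in both directions between the two functions, and they computed the Hessian. We give a short, self-contained proof of all these statements. The idea is to subtract from $f$ a symmetric polynomial having the same derivatives at the point. The only perturbation result needed is that eigenvalues are Lipschitz continuous. With one further estimate, the method proves both equivalences for derivatives of every finite order, as Lewis and Sendov conjectured.

**Keywords:** spectral function, symmetric function, Hessian, Hermite interpolation, eigenvalue, isotropic function.

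**2020 Mathematics Subject Classification:** 47A55, 15A18, 26B05

## 1 Introduction

Our subject is the smoothness of *spectral functions*

$$F(A)=f(\lambda(A)),$$

where $\lambda(A)$ lists the eigenvalues of the real symmetric matrix $A$, and $f$ is unchanged by permutations of its arguments. Such functions occur as stored energies in elasticity and as objectives and barriers in matrix optimization. The map $\lambda$ is not differentiable where eigenvalues coincide, so the chain rule does not explain why $F$ should be as smooth as $f$.

Nevertheless it is. Ball [1] treated the classes $\mathcal C^1$, $\mathcal C^2$ and $\mathcal C^\infty$; for $\mathcal C^k$ see Sylvester [13], Šilhavý [12], and Grabovsky, Hijab and Rivin [6]. Results at a single point are more delicate, since the highest derivative need not exist nearby. Lewis [8] settled the first-order case. Lewis and Sendov [9] then proved that $F$ is twice (continuously) differentiable at $A$ exactly when $f$ is twice (continuously) differentiable at $\lambda(A)$, and gave a formula for the Hessian. Their proof rests on [8], on a first-order expansion of the eigenvalues, and on a nine-part lemma about limits of eigenvectors.

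Several later papers shorten or extend parts of this argument. Drusvyatskiy and Kempton [5, Section 5] derive the Hessian formula from orthogonal invariance, assuming that $F$ is already known to be $\mathcal C^2$. Scheuer [10] derives it for $\mathcal C^2$ functions of power sums. Ding, Sun, Sun and Toh [4] differentiate more general matrix-valued maps by perturbation analysis. The shortest earlier argument we know for the existence of the Hessian, and the closest to ours, is Carlsson's [3], which is stated for $\mathcal C^1$ vector fields and applies to $\nabla f$ once the result of [8] is granted. He replaces the field by its linearization, determines the block structure of that linearization, and proves its matrix version smooth by contour integrals of the resolvent. He does not treat continuity of the derivative.

We use instead the decomposition

$$f=p+g,$$

where $p$ is a *symmetric polynomial* and $g$ vanishes at $\lambda(A)$ together with its first two derivatives. Interpolation and averaging produce $p$ in a few lines, whatever the multiplicities of the eigenvalues. Then $p\circ\lambda$ is a polynomial in the matrix entries, and $g\circ\lambda$ is negligible because $\lambda$ is Lipschitz. This one device gives the gradient, the existence of the Hessian, and its continuity. We need no partition of the eigenvalues into blocks, no spectral projections or contour integrals, no expansions of eigenvalues or eigenvectors, and no subsequences. The whole proof occupies Sections 2 to 4.

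The ingredients have precedents. Comparison with an interpolating polynomial is a familiar way to differentiate matrix functions; see Bickel [2, Theorem 3.1]. Our treatment of the remainder is that of [3, Lemma 2.6]. The Taylor polynomial is subtracted in [6, Lemma 4] at the origin, where it is automatically symmetric; other points are reached there by local block diagonalization and induction on the dimension. Computing the Hessian by differentiating along rotations goes back at least to [12] (see also [5, 10]), and both the rotation by $\pi/4$ and a bound like the one in our Section 4 appear in [3, Lemmas 2.5 and 3.1]. Our contribution is to interpolate along the whole permutation orbit, which makes the polynomial argument available at every matrix.

Section 5, which is not needed for the second-order theorem, extends the method to all orders. This proves the conjecture that closes [9]. Its $\mathcal C^k$ half was known, as noted above, and higher derivatives are also studied in [11]. We have not found the pointwise half for $k\ge 3$ in the literature.

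## 2 Notation and a preliminary result

We write $S^n$ for the real symmetric $n\times n$ matrices, with inner product $\operatorname{tr}(XY)$ and the associated norm, and $O^n$ for the orthogonal group. Vectors carry the Euclidean norm, and linear and multilinear maps the operator norm. The vector $\lambda(X)$ is arranged in nonincreasing order. The matrix $\operatorname{Diag}x$ is diagonal with diagonal $x$, the vector $\operatorname{diag}X$ is the diagonal of $X$, and $X\circ Y$ is the entrywise product of two matrices. The standard basis of $\mathbb R^n$ is $e^1,\dots,e^n$.

Throughout, $\Omega\subset\mathbb R^n$ is an open set invariant under permutation matrices $P$, the function $f:\Omega\to\mathbb R$ is symmetric (that is, $f(Px)=f(x)$), and $F=f\circ\lambda$ on $\lambda^{-1}(\Omega)$. Partial derivatives are written $f'_i$ and $f''_{ij}$.

Derivatives are Fréchet derivatives. For $k\ge2$, a function is *$k$-times differentiable at a point* if its derivative of order $k-1$ exists near the point and is differentiable at the point. It is *$k$-times continuously differentiable at the point* if its derivative of order $k$ exists near the point and is continuous at the point. For $k=2$ these are the notions used in [9].

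We take two classical facts for granted. The first is the Hoffman–Wielandt inequality [7],

$$\|\lambda(X)-\lambda(Y)\|\le\|X-Y\|\qquad (X,Y\in S^n). \tag{1}$$

Any Lipschitz bound, such as the one given by the min-max principle, would serve equally well. The second is that every symmetric polynomial $p$ is a polynomial in the elementary symmetric polynomials. At $\lambda(X)$ these are, up to sign, the coefficients of the characteristic polynomial of $X$. Hence *$p\circ\lambda$ is a polynomial in the entries of $X$.*

For $U\in O^n$ and $x\in\Omega$ we have

$$F\big(U(\operatorname{Diag}x)U^T\big)=f(x). \tag{2}$$

By the chain rule, each differentiability property above passes from $F$ at $A$ to $f$ at $\lambda(A)$. So only the implications from $f$ to $F$ need proof. The chain rule also shows that $F$ is as differentiable at $UXU^T$ as at $X$, and $f$ as differentiable at $Px$ as at $x$. Wherever the derivatives exist,

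$$\nabla F(UXU^T)=U\,\nabla F(X)\,U^T,\qquad \nabla^2F(UXU^T)[UHU^T]=U\big(\nabla^2F(X)[H]\big)U^T, \tag{3}$$

$$\nabla f(Px)=P\,\nabla f(x),\qquad \nabla^2f(Px)=P\,\nabla^2f(x)\,P^T. \tag{4}$$

Whenever a pair $i\ne j$ is fixed, we put

$$v=e^i-e^j,\qquad H_{ij}=e^i(e^j)^T+e^j(e^i)^T,$$

and let $U_t$ be the rotation through the angle $t$ in the $(i,j)$-plane, with $U_te^i=(\cos t)e^i+(\sin t)e^j$. It commutes with $\operatorname{Diag}x$ when $x_i=x_j$. Multiplying $2\times2$ matrices gives, for every $x\in\mathbb R^n$,

$$\frac{d}{dt}\Big|_{t=0}U_t(\operatorname{Diag}x)U_t^T=(x_i-x_j)H_{ij},\qquad U_{\pi/4}(\operatorname{Diag}v)U_{\pi/4}^T=H_{ij}. \tag{5}$$

Everything rests on the following lemma.

**Lemma 2.1** *If $f$ is $k$-times differentiable at $\mu\in\Omega$, then there is a symmetric polynomial $p$ such that all derivatives of $f-p$ of orders $0,\dots,k$ vanish at $\mu$.*

**Proof.** Let $N$ be the finite set of all permutations of $\mu$. At each $\nu\in N$ the function $f$ is $k$-times differentiable, with Taylor polynomial $T_\nu$ of degree $k$, say. Choose a polynomial $\ell_\nu$ equal to $1$ at $\nu$ and to $0$ on the rest of $N$, and put

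$$q=\sum_{\nu\in N}\Big(1-\big(1-\ell_\nu^{\,k+1}\big)^{k+1}\Big)T_\nu .$$

The factor multiplying $T_\nu$ is $1+O(\|x-\nu\|^{k+1})$ near $\nu$, and $O(\|x-\nu'\|^{k+1})$ near any other $\nu'\in N$. So the derivatives of $f-q$ up to order $k$ vanish on $N$. The same is then true of $(f-q)(Px)=f(x)-q(Px)$ for each permutation matrix $P$. Take $p(x)=\frac1{n!}\sum_Pq(Px)$. ■

## 3 Twice differentiability and the Hessian

We begin with the first-order theorem of Lewis [8], which Lemma 2.1 lets us prove directly.

**Lemma 3.1** *If $f$ is differentiable at $x\in\Omega$ and $U\in O^n$, then $F$ is differentiable at $U(\operatorname{Diag}x)U^T$, and*

$$\nabla F\big(U(\operatorname{Diag}x)U^T\big)=U\big(\operatorname{Diag}\nabla f(x)\big)U^T. \tag{6}$$

**Proof.** By (3) we may take $U=I$. Let $D=\operatorname{Diag}x$ and $\mu=\lambda(D)$, a permutation of $x$. Write $f=p+g$ by Lemma 2.1 with $k=1$. Then $g(y)=o(\|y-\mu\|)$, so $g(\lambda(X))=o(\|X-D\|)$ by (1). Hence $F=p\circ\lambda+g\circ\lambda$ is differentiable at $D$.

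Conjugation by a diagonal matrix with entries $\pm1$ fixes $D$, and so by (3) it fixes $\nabla F(D)$. Thus $\nabla F(D)$ is diagonal, and its diagonal is $\nabla f(x)$ by (2). ■

At a point $x$ where $f$ is twice differentiable, define the matrix $\mathcal A_f(x)$ by

$$\mathcal A_f^{i,j}(x)=\begin{cases}0,& i=j,\\[2pt] f''_{ii}(x)-f''_{ij}(x),& i\ne j,\ x_i=x_j,\\[4pt] \dfrac{f'_i(x)-f'_j(x)}{x_i-x_j},& x_i\neq x_j.\end{cases} \tag{7}$$

By (4), the entry in the second case depends only on the common value of $x_i$ and $x_j$, and not on the choice of the pair. So $\mathcal A_f(x)$ is symmetric, and it is the matrix $\mathcal A$ of [9]. We first work at a diagonal matrix.

**Theorem 3.2** *Let $\mu\in\Omega$ have nonincreasing entries, and let $f$ be twice differentiable at $\mu$. Then $F$ is twice differentiable at $D=\operatorname{Diag}\mu$, and for all $H\in S^n$,*

$$\nabla^2F(D)[H]=\operatorname{Diag}\big(\nabla^2f(\mu)\operatorname{diag}H\big)+\mathcal A_f(\mu)\circ H. \tag{8}$$

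**Proof.** *Existence.* Write $f=p+g$ by Lemma 2.1 with $k=2$, and let $G=g\circ\lambda$. The symmetric function $g$ is differentiable near $\mu$, and $\nabla g(x)=o(\|x-\mu\|)$. By Lemma 3.1 and (1), $G$ is differentiable near $D$ and

$$\|\nabla G(X)\|=\|\nabla g(\lambda(X))\|=o(\|X-D\|).$$

So $\nabla G$ is differentiable at $D$, with derivative zero. Since $F-G$ is a polynomial, $F$ is twice differentiable at $D$.

*Formula.* Let $L=\nabla^2F(D)$. Differentiating (6) with respect to $x$ at $\mu$, with $U=I$, gives

$$L[\operatorname{Diag}h]=\operatorname{Diag}\big(\nabla^2f(\mu)h\big)\qquad(h\in\mathbb R^n). \tag{9}$$

By linearity it remains to show that $L[H_{ij}]=\mathcal A_f^{i,j}(\mu)H_{ij}$ for $i\ne j$.

If $\mu_i\ne\mu_j$, put $x=\mu$ and $U=U_t$ in (6) and differentiate at $t=0$. By (5),

$$(\mu_i-\mu_j)L[H_{ij}]=\big(f'_i(\mu)-f'_j(\mu)\big)H_{ij},$$

as required.

If $\mu_i=\mu_j$, the transposition $P$ of $i$ and $j$ commutes with $\nabla^2f(\mu)$, by (4). The $(-1)$-eigenspace of $P$ is spanned by $v$, so $\nabla^2f(\mu)v=cv$ for some $c$, and the $i$-th coordinate shows that $c=\mathcal A_f^{i,j}(\mu)$. Thus $L[\operatorname{Diag}v]=c\operatorname{Diag}v$ by (9). Conjugation by $U_{\pi/4}$ fixes $D$, so by (3) it commutes with $L$, and by (5) it sends $\operatorname{Diag}v$ to $H_{ij}$. Hence $L[H_{ij}]=cH_{ij}$. ■

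The general case is a change of basis.

**Theorem 3.3** (Lewis and Sendov [9]) *Let $A\in S^n$ with $\lambda(A)\in\Omega$. Then $F$ is twice differentiable at $A$ if and only if $f$ is twice differentiable at $\lambda(A)$. In that case, for any $W\in O^n$ with $A=W(\operatorname{Diag}\lambda(A))W^T$, any $H\in S^n$, and $\tilde H=W^THW$,*

$$\nabla^2F(A)[H]=W\Big(\operatorname{Diag}\big(\nabla^2f(\lambda(A))\operatorname{diag}\tilde H\big)+\mathcal A_f(\lambda(A))\circ\tilde H\Big)W^T, \tag{10}$$

*and consequently*

$$\nabla^2F(A)[H,H]=\nabla^2f(\lambda(A))[\operatorname{diag}\tilde H,\operatorname{diag}\tilde H]+\big\langle\mathcal A_f(\lambda(A)),\tilde H\circ\tilde H\big\rangle .$$

**Proof.** One implication follows from (2). The other, together with (10), follows from Theorem 3.2 and (3). For the last formula, take the inner product of (10) with $H$. ■

## 4 Continuity of the Hessian

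After the polynomial is subtracted, continuity of the Hessian only requires an upper bound.

**Theorem 4.1** (Lewis and Sendov [9]) *Let $A\in S^n$ with $\lambda(A)\in\Omega$. Then $F$ is twice continuously differentiable at $A$ if and only if $f$ is twice continuously differentiable at $\lambda(A)$.*

**Proof.** One implication follows from (2). For the other, let $\mu=\lambda(A)$, write $f=p+g$ by Lemma 2.1 with $k=2$, and let $G=g\circ\lambda$. Theorem 3.3 applied to $g$ shows that $G$ is twice differentiable near $A$, with $\nabla^2G(A)=0$. We must show that $\nabla^2G(X)\to0$ as $X\to A$. By hypothesis $\nabla^2g(x)\to0$ as $x\to\mu$. So by (1) and (10) it suffices to show that $\mathcal A_g^{i,j}(x)\to0$ as $x\to\mu$, for each $i\neq j$.

If $\mu_i\ne\mu_j$, this is clear from (7), since $\nabla g(x)\to0$.

If $\mu_i=\mu_j$, let $\epsilon>0$ and choose a ball $B$ centred at $\mu$ on which $\|\nabla^2g\|\le\epsilon$. The transposition $P$ of $i$ and $j$ maps $B$ to itself. For $x\in B$, (4) and the mean value inequality give

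$$\sqrt2\,|g'_i(x)-g'_j(x)|=\|\nabla g(x)-\nabla g(Px)\|\le\epsilon\|x-Px\|=\sqrt2\,\epsilon\,|x_i-x_j|.$$

Thus $|\mathcal A_g^{i,j}(x)|\le\epsilon$ when $x_i\ne x_j$. When $x_i=x_j$ we have $|\mathcal A_g^{i,j}(x)|\le2\epsilon$ directly from (7). ■

This completes the proof of the second-order theorem.

## 5 Example and higher derivatives

To see Lemma 2.1 at work, take $f(x)=\max(x_1,x_2)$ and $\mu=(1,0)$, so that $F=\lambda_1$ on $S^2$. The Taylor polynomial of $f$ at $\mu$ is $x_1$, which is not symmetric and is of no help. In terms of $s=x_1+x_2$ and $d=(x_1-x_2)^2$ we have $f=(s+\sqrt d)/2$, so for $k=2$ we may take

$$p=\frac{s+1}{2}+\frac{d-1}{4}-\frac{(d-1)^2}{16}.$$

At the matrix $\operatorname{Diag}\mu+tH_{12}$ we have $s=1$ and $d=1+4t^2$, so $p\circ\lambda=1+t^2-t^4$. The second derivative at $t=0$ is $2$, in agreement with Theorem 3.3.

Lemma 2.1 holds for every $k$. To reach higher orders we therefore need only a bound on the derivatives of $F$ in terms of those of $f$. For a vector-valued function $\varphi$ that is $m$-times differentiable on a ball $B$, write

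$$\|\varphi\|_{m,B}=\max_{0\le s\le m}\ \sup_{x\in B}\|\nabla^s\varphi(x)\|.$$

The integral formula in the next proof is the device of [6, equation (11)] and [12]. Here we use it without assuming that the highest derivative is continuous.

**Lemma 5.1** *Given $\mu\in\mathbb R^n$ and $m\ge1$, there are constants $C,\delta>0$, independent of $f$ and $\Omega$, with the following property. If $B\subset\Omega$ is an open ball with centre $\mu$ and radius at most $\delta$, and $F$ is $m$-times differentiable at $\operatorname{Diag}x$ for every $x\in B$, then*

$$\|\nabla^mF(\operatorname{Diag}x)\|\le C\|f\|_{m,B}\qquad(x\in B).$$

**Proof.** Choose $\delta$ so that $|x_i-x_j|\ge\delta$ whenever $\|x-\mu\|<\delta$ and $\mu_i\ne\mu_j$. Below, $C$ denotes constants depending only on $n$, $m$ and $\mu$.

Let $\varphi_s(x)=\nabla^sF(\operatorname{Diag}x)$. This function takes values in the space $\mathcal T_s$ of $s$-linear forms on $S^n$, it is $(m-s)$-times differentiable on $B$, and $\varphi_0=f$. It suffices to prove

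$$\|\varphi_{s+1}\|_{m-s-1,B}\le C\|\varphi_s\|_{m-s,B}\qquad(0\le s<m), \tag{11}$$

and we may assume that the right side is finite.

The group $O^n$ acts linearly and isometrically on $\mathcal T_s$ by

$$(U\cdot T)[Y_1,\dots,Y_s]=T[U^TY_1U,\dots,U^TY_sU].$$

Regarding $\nabla^{s+1}F(X)$ as a linear map from $S^n$ to $\mathcal T_s$, we have, as in (3),

$$\nabla^sF(UXU^T)=U\cdot\nabla^sF(X),\qquad \nabla^{s+1}F(UXU^T)[UHU^T]=U\cdot\big(\nabla^{s+1}F(X)[H]\big). \tag{12}$$

Since $\varphi_{s+1}(x)[\operatorname{Diag}h]=\nabla\varphi_s(x)[h]$, diagonal directions obey the bound (11). It remains to bound $\psi(x)=\varphi_{s+1}(x)[H_{ij}]$ for a fixed pair $i\ne j$.

Let $K$ be the linear operator on $\mathcal T_s$ given by $KT=\frac d{dt}\big|_{t=0}U_t\cdot T$. Put $U=U_t$ and $X=\operatorname{Diag}x$ in the first identity of (12), and differentiate at $t=0$. By (5),

$$(x_i-x_j)\psi(x)=K\varphi_s(x). \tag{13}$$

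If $\mu_i\ne\mu_j$, we divide by $x_i-x_j$, and the Leibniz rule gives the required bound.

Suppose $\mu_i=\mu_j$. For $0\le t\le1$ the linear map $Q_tx=x-\frac t2(x_i-x_j)v$ has norm at most $1$ and fixes $\mu$, so it maps $B$ into $B$. We claim that

$$\psi(x)=\frac12\int_0^1K\big(\nabla\varphi_s(Q_tx)[v]\big)\,dt\qquad(x\in B). \tag{14}$$

The $i$-th and $j$-th coordinates of $Q_1x$ are equal, so $K\varphi_s(Q_1x)=0$ by (13). The function $t\mapsto K\varphi_s(Q_tx)$ has a bounded derivative. Integrating that derivative and using (13) proves (14) when $x_i\ne x_j$.

When $x_i=x_j$, conjugation by $U_t$ fixes $\operatorname{Diag}x$. Put $U=U_t$, $X=\operatorname{Diag}x$ and $H=\operatorname{Diag}v$ in the second identity of (12), and differentiate at $t=0$. This gives $2\psi(x)=K(\nabla\varphi_s(x)[v])$, which is (14) because $Q_tx=x$.

The integrand in (14) is $(m-s-1)$-times differentiable in $x$. Its derivatives up to that order are bounded by $C\|\varphi_s\|_{m-s,B}$, uniformly in $t$. By the mean value inequality and dominated convergence, we may differentiate that many times under the integral sign. This proves (11). ■

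**Theorem 5.2** *Let $k\ge1$, and let $A\in S^n$ with $\lambda(A)\in\Omega$. Then $F$ is $k$-times differentiable at $A$ if and only if $f$ is $k$-times differentiable at $\lambda(A)$. The same holds with "$k$-times continuously differentiable" in place of "$k$-times differentiable". In particular, $F$ is $\mathcal C^k$ if and only if $f$ is $\mathcal C^k$.*

**Proof.** By (2), only the implications from $f$ to $F$ need proof. Let $f$ be $k$-times differentiable at $\mu=\lambda(A)$. Write $f=p+g$ by Lemma 2.1, let $G=g\circ\lambda$, and let $B_\rho$ be the open ball with centre $\mu$ and radius $\rho$. Since $F-G$ is a polynomial, we may work with $G$.

Suppose that, for some $m\ge1$, the function $G$ is $m$-times differentiable at $\operatorname{Diag}x$ for all $x$ near $\mu$. Then Lemma 5.1, (1) and orthogonal invariance give, for all small $\rho$,

$$\|\nabla^mG(X)\|\le C\|g\|_{m,B_\rho}\qquad\text{whenever }\|X-A\|<\rho. \tag{15}$$

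We prove the first assertion, for all $f$ and $A$, by induction on $k$. The case $k=1$ is Lemma 3.1. For $k\ge2$, the function $g$ is $(k-1)$-times differentiable near $\mu$, so by the induction hypothesis (15) holds with $m=k-1$. Now $\nabla^{k-1}g(x)=o(\|x-\mu\|)$, and the lower derivatives of $g$ vanish at $\mu$. The mean value inequality therefore gives $\|g\|_{k-1,B_\rho}=o(\rho)$. By (15), $\nabla^{k-1}G(A)=0$ and $\nabla^{k-1}G(X)=o(\|X-A\|)$. Hence $G$ is $k$-times differentiable at $A$.

If $f$ is $k$-times continuously differentiable at $\mu$, the first assertion shows that (15) holds with $m=k$. In this case $\|g\|_{k,B_\rho}\to0$ as $\rho\to0$, so $\nabla^kG(X)\to0=\nabla^kG(A)$ as $X\to A$. ■
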